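# The Price of Low Curvature in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized curvature, the Hessian norm of the loss divided by its gradient norm, has been proposed as a measure of non-linearity that can be lowered without harming predictions. We determine what lowering it costs.

For finitely many classes with disjoint compact supports in $\mathbb R^d$, $d\ge2$, the least cross-entropy of a model whose normalized curvature is everywhere at most $K$ is $\exp(-(\rho/2+o(1))K)$. The constant $\rho$ is an *escape margin*: the largest distance the classes can keep from one another once each is connected to infinity. It vanishes exactly when one class encloses part of another. In that case, for smooth domains with densities bounded above and below, the least cross-entropy has exact order $(\log K)^d/K^{d-1}$.

For $n$ training points with class distance $\delta$ and $d\ge3$, the worst escape margin is $\delta n^{-1/(d-1)}$, up to absolute constants.

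## 1 Introduction

A restriction on the non-linearity of a classifier is useful only if good classifiers survive it. For the Lipschitz constant and the Hessian norm, this is decided by the distance between the classes. If the classes $A_k$ are $\delta$ apart, the $K$-Lipschitz logits $K(\delta/2-\operatorname{dist}(x,A_k))_+$ have cross-entropy $O(e^{-K\delta/2})$. A smoothed version has loss Hessians of size $O(K^2)$ and exponentially small cross-entropy, however the classes are arranged.

Srinivas, Matoba, Lakkaraju and Fleuret [1] argue that non-linearity should be measured independently of scale, by the *normalized curvature*
$$\mathcal C_f(x)=\frac{\|\nabla^2 f(x)\|}{|\nabla f(x)|+\varepsilon}$$
of the loss $f$, where $\varepsilon$ is a small stabilizing constant. They aim to bound it at every input and for every label. In their experiments, its average falls considerably with no loss of accuracy.

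This raises a question: **for which data is a global bound on normalized curvature cheap, and what does it cost otherwise?** Without $\varepsilon$, such a bound forbids a non-constant loss from having critical points. Every region of confident prediction must therefore reach infinity. We show that this necessary condition alone determines the exponential rate, and we find the exact order of the risk when that rate is zero.

The contributions are as follows.

1. In §3.2 and §3.3 we define the escape margin and prove that half of it is the exact exponent of the optimal risk, for any number of classes.
2. In §3.4 we show that centered-softplus networks with one fixed input layer attain our upper bounds.
3. In §4.1 we find the optimal risk and error for enclosed classes, including the logarithmic factors.
4. In §4.2 we show that these rates persist for $\varepsilon>0$ until $K$ is of order $\log(1/\varepsilon)$.
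5. In §4.3 we determine the worst escape margin of a finite training set.

## 2 Related Work

**Curvature of classifiers.** Hessians have been penalized for robustness [2] and bounded for certification [3]. The condition $\mathcal C_f\le K$ is the $(L_0,L_1)$-smoothness of Zhang et al. [4], with $L_0=\varepsilon K$ and $L_1=K$, applied to inputs instead of parameters. That separated classes admit Lipschitz classifiers is well known [5, 6]. To our knowledge, the optimal risk under a normalized curvature bound has not been studied.

**Topological limits of narrow networks.** Networks no wider than their input have unbounded level sets [7], and neural ODEs struggle with nested classes [8]. The closest work is by Kuehn, Kuntz and Wöhrer [9]. They show that models without critical points must open a tunnel through an enclosing class, and they give approximation bounds for narrow ResNets. The qualitative obstruction behind our lower bounds comes from this line of work. We add the optimal cost of the tunnel under a curvature budget, together with matching constructions for arbitrary arrangements of classes. Linking, which obstructs narrow networks [10], does not prevent exponential decay here.

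**Functions without critical points.** Removing critical points by pushing them out of the region of interest is a classical idea, developed in general by Phillips [11]. Ntalampekos [12] and Zhong [13] approximate functions that obey maximum principles by smoother such functions. Our upper bounds need quantitative versions of the removal. In Theorem 1 it must cost only a factor $1+o(1)$ in curvature. In Theorem 2 it must take place inside tubes of optimal width.

## 3 The Risk of Low-Curvature Models

Throughout, $d\ge2$ and there are $N\ge2$ classes. The data distribution $\mu$ has class measures $\mu_k=\mu(\cdot\times\{k\})$. Their supports $A_k\subset\mathbb R^d$ are non-empty, compact and pairwise disjoint. Vector norms are Euclidean and matrix norms are spectral. Constants $c,C>0$ may depend on $\mu$ and may change from line to line.

### 3.1 Measuring the Cost of a Curvature Budget

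A *model* is a $C^2$ logit map $z:\mathbb R^d\to\mathbb R^N$, with softmax probabilities $p_k$ and losses $f_k=-\log p_k$. Except in §4.2, we take $\varepsilon=0$, for which $\mathcal C_f$ is exactly scale invariant, and we read $0/0$ as $0$. Define
$$\mathcal K(z)=\max_k\sup_{x\in\mathbb R^d}\mathcal C_{f_k}(x),\qquad R(z)=\mathbb E\,f_y(x),\qquad \operatorname{Err}(z)=\mathbb P\big(p_y(x)<0.9\big).$$
Let $R^*(K)$ and $\operatorname{Err}^*(K)$ be the infima of $R$ and $\operatorname{Err}$ over all models with $\mathcal K(z)\le K$.

Part (a) of the next lemma appears in [1] for $\varepsilon=0$, and estimates of both kinds are standard for $(L_0,L_1)$-smooth functions.

**Lemma 1.**

*(a) If $\|\nabla^2f\|\le K(|\nabla f|+\varepsilon)$ on a convex set, then on that set*
$$|\nabla f(x')|+\varepsilon\le e^{K|x'-x|}\,(|\nabla f(x)|+\varepsilon).$$

*(b) If $f>0$ and $\mathcal C_f\le K$ on $\mathbb R^d$, then $\log f$ is $K$-Lipschitz, and $f$ is either constant or free of critical points.*

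*Proof.* Part (a) is Grönwall's inequality along a segment. It shows that one critical point makes $f$ constant. Otherwise, follow the unit-speed descent curve from $x$ for all time. By (a),
$$f(x)\ge\int_0^\infty e^{-Kt}|\nabla f(x)|\,dt=|\nabla f(x)|/K.\qquad\square$$

### 3.2 Escape Margin: The Distance Between Classes That Reach Infinity

Call $E_1,\dots,E_N\subset\mathbb R^d$ an *escape system* if each $E_k$ contains $A_k$ and has only unbounded connected components. The *escape margin* is
$$\rho=\sup_{\text{escape systems}}\ \min_{k\ne l}\operatorname{dist}(E_k,E_l).$$
It is at most the class distance $\delta=\min_{k\ne l}\operatorname{dist}(A_k,A_l)$. Say that class $l$ *encloses* class $k$ if some bounded component of $\mathbb R^d\setminus A_l$ meets $A_k$.

**Proposition 1.** *The escape margin is zero if and only if some class encloses another.*

The proof is in Appendix C.

### 3.3 An Exact Exponent for the Risk

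**Theorem 1.** *For every distribution as above,*
$$\lim_{K\to\infty}-\frac1K\log R^*(K)=\frac\rho2 .$$

For the lower bound on the risk, the sets on which the losses are small form an escape system. The upper bound is harder, because a diffeomorphism that removes critical points can multiply curvature by an arbitrarily large factor.

We first replace the logits by a staircase whose flat regions all reach the boundary of a large ball. The critical points are then removed through those flat regions. There the logits can be damped enough to cancel any distortion. The full proof is in Appendix A.

### 3.4 Attaining the Bounds with Softplus Networks

Our constructions take place on a ball. One fixed input layer extends them to $\mathbb R^d$.

**Lemma 2.** *For a smooth local diffeomorphism $S$,*
$$\mathcal C_{f\circ S}\le\frac{\|DS\|^2\,(\mathcal C_f\circ S)+\|D^2S\|}{\sigma_{\min}(DS)}.\tag{1}$$
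*For $a>0$, the map $S_a(x)=x/(1+a\sqrt{1+|x|^2})$ is a diffeomorphism from $\mathbb R^d$ onto the open ball of radius $1/a$, and*
$$\mathcal C_{f\circ S_a}\le\mathcal C_f\circ S_a+C(a).$$

*Proof.* Inequality (1) is the chain rule. Put $\tau=(1+a\sqrt{1+|x|^2})^{-1}$. The singular values of $DS_a$ are $\tau$ and $\tau^2(1+a/\sqrt{1+|x|^2})$, and both lie in $[\tau^2,\tau]$. Also $\|D^2S_a\|=O((1+|x|)^{-2})=O(\tau^2)$. $\square$

A denominator such as the one in (1) is necessary. For the centered softplus $s_0(x)=\beta^{-1}\log((1+e^{\beta x})/2)$, the network $s_0(x)+s_0(-x)$ has first derivative $0$ and second derivative $\beta/2$ at the origin. The layerwise bound of [1, Theorem 1] stays bounded as $\varepsilon\to0$, so it fails for this network. We do not use it.

**Proposition 2.** *The upper bounds in Theorem 1, and in Theorem 2 below, are attained by models $z\circ S_a$ in which $z$ is a centered-softplus network with one hidden layer.*

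*Proof.* Both proofs produce models $z\circ S_a$ with $z$ smooth on the closed ball of radius $1/a$, where its losses have no critical points. Their curvatures on this ball therefore depend continuously on $z$ in the $C^2$ norm. One-hidden-layer networks with a smooth non-polynomial activation are $C^2$-dense on compact sets [14, Theorem 4.1]. Approximate $z$ and apply Lemma 2. $\square$

## 4 When Is Low Curvature Expensive?

### 4.1 Enclosed Classes Have Polynomial Risk

Call $\mu$ *solid* if each $A_k$ is a compact $d$-dimensional manifold with smooth boundary, on which $\mu_k$ has a density bounded above and away from zero.

**Theorem 2.** *If $\mu$ is solid and some class encloses another, then as $K\to\infty$,*
$$R^*(K)\asymp\frac{(\log K)^d}{K^{d-1}},\qquad \operatorname{Err}^*(K)\asymp\Big(\frac{\log K}{K}\Big)^{d-1}.$$

Thus a solid distribution has either exponentially small optimal risk or exactly this polynomial order.

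The natural length scale is $1/K$, but the tunnel must be wider by a factor $\log K$. The loss can fall only by a bounded amount along the tunnel, so its gradient on the axis is mostly small. By Lemma 1, the gradient then needs a distance of order $(\log K)/K$ to grow enough to change the prediction. Appendix B shows that finitely many tubes of this width suffice for every arrangement of classes.

### 4.2 The Stabilizing Constant Sets a Threshold

**Proposition 3.** *Let $\mu$ be as in Theorem 2, and define $R^*$ and $\operatorname{Err}^*$ using $\mathcal C_f$ with $\varepsilon>0$. There are constants $K_0,c,C$ such that, for all small $\varepsilon$:*

- *the estimates of Theorem 2 hold uniformly for $K_0\le K\le c\log(1/\varepsilon)$;*
- *$\operatorname{Err}^*(K)=0$ for $K\ge C\log(1/\varepsilon)$.*

The least curvature of a model that is confidently correct on enclosed classes is therefore $\Theta(\log(1/\varepsilon))$. The proof is in Appendix C.

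### 4.3 High-Dimensional Training Sets Keep Their Margin

A finite set encloses nothing, so the optimal training loss always decays exponentially. The next result bounds its exponent.

**Theorem 3.** *Let $d\ge3$. Every set of $n$ labelled points with class distance $\delta$ has*
$$\rho\ge\delta\max\Big\{n^{-2/(d-1)},\ \tfrac1{17}\,n^{-1/(d-1)}\Big\}.$$
*For every $n\ge2$, some two-class set has $\rho\le11\,\delta\,n^{-1/(d-1)}$.*

A constant fraction of the margin is thus guaranteed exactly when $n\le e^{O(d)}$. For $n=50{,}000$ and $d=3072$, the size of the CIFAR training sets, the theorem gives $\rho\ge0.99\,\delta$. This is consistent with the experiments of [1]. The proof is in Appendix C.

## 5 Examples

| Classes | Escape margin | Optimal risk $R^*(K)$ |
|---|---|---|
| Two moons (disjoint arcs in $\mathbb R^2$) | positive | $e^{-\Theta(K)}$ |
| Two linked solid tori in $\mathbb R^3$ | positive | $e^{-\Theta(K)}$ |
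| A unit circle with a small gap of width $b$, and its center | $b/2$ | $e^{-(b/4+o(1))K}$ |
| A disc inside an annulus, with uniform densities | $0$ | $\Theta((\log K)^2/K)$ |

In the third row, any route from the center to infinity meets the arc or the chord across the gap, so $\rho\le b/2$. A ray from the center through the middle of the gap, with an opposite outward ray attached to the arc, attains this value. The class distance is $1$ for every $b$.

## 6 Discussion

A global bound on normalized curvature acts, to exponential order, as a Lipschitz bound together with the requirement that every class reach infinity. This requirement costs almost nothing in the exponent for a high-dimensional training set. It changes exponential decay to polynomial decay when one class encloses another.

The results have limits. They are asymptotic in $K$, with error terms that depend on the distribution. They do not bound the size of the networks or show that training finds them. They concern cross-entropy and confident predictions, and say nothing about accuracy obtained with arbitrarily small confidence. The leading constant in Theorem 2 and the case of overlapping classes remain open.

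## Appendix A: Proof of Theorem 1

### A.1 Tools from differential topology

We use three standard facts.

- **(T1) Sard's theorem.** The critical values that a smooth function takes on a compact set form a compact null set. If a smooth map $\Theta(x;a)$ is a submersion in the parameter $a$, then $0$ is a regular value of $\Theta(\cdot;a)$ for almost every $a$.
- **(T2) Ehresmann's theorem.** Let $w$ be smooth on a closed ball $B'$. Let $I$ be a compact interval containing no critical value of $w$ or of $w|_{\partial B'}$. Then $w^{-1}(I)\cong\Sigma\times I$ for a compact manifold $\Sigma$, possibly with boundary. Here $w$ is the projection to $I$, and $\partial\Sigma\times I$ is the part lying on $\partial B'$.
- **(T3) Moving points.** In a connected open set $\Omega\subset\mathbb R^d$ with $d\ge2$, any finite set can be carried into any non-empty open subset by a diffeomorphism compactly supported in $\Omega$.

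### A.2 Lower bound on the risk

Let $\mathcal K(z)\le K$ and fix $r>0$. By compactness there is $b>0$ with $\mu_k(B(x,r))\ge b$ for all $k$ and all $x\in A_k$. By Lemma 1(b), $f_k<\tau$ on $A_k$, where $\tau=2e^{Kr}R(z)/b$.

Suppose $\tau<\log2$. Then $p_k>1/2$ on $A_k$ and $p_k<1/2$ on the other classes. So $f_k$ is non-constant and has no critical point. A bounded component of $E_k=\{f_k<\tau\}$ would contain a local minimum. Hence the $E_k$ form an escape system.

A segment from $E_k$ to $E_l$ contains a point with $p_k=1/2$. At that point both $f_k$ and $f_l$ are at least $\log2$. By Lemma 1(b), both parts of the segment have length at least $K^{-1}\log((\log2)/\tau)$. Therefore
$$\tau\ge e^{-K\rho/2}\log2 .$$
This also holds when $\tau\ge\log 2$. Thus $R^*(K)\ge c(r)e^{-K(\rho/2+r)}$ for every $r>0$.

Constant logits give $R^*(K)\le\log N$, so the theorem follows when $\rho=0$. From now on $\rho>0$.

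### A.3 Curvature of large logits

Let $g$ be a smooth map to $\mathbb R^N$. For a label $k$, put $v_j=\nabla g_j-\nabla g_k$, and let $M_k(x)$ be the set of maximizers of $g_j(x)$ over $j\ne k$. Call $x$ *good for $g$* if $\sum_jq_jv_j(x)\ne0$ for every $k$ and every probability vector $q$ supported on $M_k(x)$. Otherwise call it *bad*. This notion is invariant under diffeomorphisms. At a good point, define
$$\kappa_g(x)=\max_{k,q}\frac{\sum_jq_j|v_j(x)|^2}{|\sum_jq_jv_j(x)|}.$$

We will use one special case repeatedly.

> **(∗)** If $g_i(x)>0$, $\nabla g_i(x)\ne0$, and the other coordinates of $g$ vanish near $x$, then $x$ is good and $\kappa_g(x)=|\nabla g_i(x)|$.

**Lemma 3.** *Suppose every point of a compact set $B$ is good for $g$. Then $\kappa=\sup_B\kappa_g$ is finite. For large $\lambda$, the losses of $\lambda g$ have no critical points on $B$, and their curvature there is at most $(\kappa+o(1))\lambda$.*

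*Proof.* Fix $k$. The pairs $(x,q)$ with $x\in B$ and $q$ supported on $M_k(x)$ form a compact set $P$. The ratio above is continuous on $P$, so it is bounded.

For the logits $\lambda g$ we have $\nabla f_k=\lambda\sum_jp_jv_j$ and
$$\nabla^2f_k=\lambda\sum_jp_j\nabla^2(g_j-g_k)+\lambda^2\operatorname{Cov}_p(v).$$
Put $q_j=p_j/(1-p_k)$ for $j\ne k$. Since $v_k=0$,
$$\mathcal C_{f_k}\le\frac{\lambda\sum_jq_j|v_j|^2+C}{|\sum_jq_jv_j|}.$$
Here $q_j$ is proportional to $e^{\lambda g_j(x)}$. Along any sequence with $\lambda\to\infty$ and $x\in B$, every limit point of $(x,q)$ therefore lies in $P$. The claims follow. $\square$

**Lemma 4.** *Let $g$ be smooth on a closed ball. For almost every affine map $\ell:\mathbb R^d\to\mathbb R^N$, the map $u=g+\ell$ has finitely many bad points in the ball.*

*Proof.* Extend $g$ smoothly. Fix $k$, a non-empty set $M$ of other labels, and $i\in M$. Consider the equations
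$$u_j(x)=u_i(x)\quad(j\in M\setminus\{i\}),\qquad \sum_{j\in M}q_j\nabla u_j(x)=\nabla u_k(x),$$
where $q\in\mathbb R^M$ has sum $1$. There are $d+|M|-1$ equations and as many unknowns. The constant terms of the $\ell_j$ and the linear part of $\ell_k$ vary the equations independently.

By (T1), the solutions are isolated for almost every $\ell$. So only finitely many have $x$ in the ball and $q\ge0$. Every bad point gives such a solution for some $k$ and $M$. $\square$

### A.4 A staircase whose flat regions reach the boundary

Fix $0<\gamma<\rho/2$ and a small $\eta>0$. Take an escape system with mutual distances greater than $2\gamma$. After passing to small neighborhoods, we may assume that the $E_k$ are open.

Mollify $\gamma'-\operatorname{dist}(x,E_k)$, with $\gamma'$ slightly larger than $\gamma$. This gives smooth $1$-Lipschitz functions $w_k$ such that $w_k>\gamma$ on $E_k$ and the sets $\{w_k\ge0\}$ are disjoint. Choose $a$ so small that $S_a(A_k)\subset E_k$ for all $k$. Let $B$ and $B'$ be the closed balls about the origin of radii $1/a$ and $2/a$.

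By (T1), we can choose finitely many disjoint closed intervals in $(0,\gamma)$ that avoid the critical values of every $w_k|_{B'}$ and $w_k|_{\partial B'}$, and have total length greater than $\gamma-\eta$. Let $\chi:\mathbb R\to[0,1]$ be smooth and positive exactly on their interiors, with $\int\chi>\gamma-\eta$. Put $\psi(s)=\int_{-\infty}^s\chi$.

A *wall of class $k$* is a component of $B'\cap w_k^{-1}(I)$, where $I$ is one of the chosen intervals. By (T2), the walls are finitely many disjoint compact sets of the form $\Sigma\times I$, with $\Sigma$ connected. Call a wall *outer* if it meets $\partial B'$. Every slice $\Sigma\times\{s\}$ of an outer wall then meets $\partial B'$.

Consider the $1$-form equal to $d(\psi\circ w_k)$ on the outer walls of class $k$ and to zero elsewhere. Near each point it coincides with either $d(\psi\circ w_k)$ or zero. It is therefore smooth and closed, so it equals $dg_k$ for a smooth $1$-Lipschitz function $g_k$ on $B'$. The sphere $\partial B'$ is connected and meets only outer walls. We may thus normalize $g_k=\psi\circ w_k$ on $\partial B'$.

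The map $g=(g_1,\dots,g_N)$ has four properties.

1. *Every point is joined to $\partial B'$ by a path on which $g$ is constant.* Move in a straight line until meeting $\partial B'$ or an outer wall. In the second case, continue within a slice of that wall.
2. *All $g_k$ are non-negative, and at most one is positive at any point.* This holds on $\partial B'$, and hence everywhere by property 1.
3. *On $E_k\cap B'$ we have $g=\psi(\gamma)e_k$, where $e_k$ is the $k$-th basis vector.* A path in $E_k$ to $\partial B'$ meets no wall.
4. *Outside $Z=\{Dg=0\}$, case (∗) applies.* Such a point lies in an outer wall of some class $i$, with $\chi(w_i)>0$. Following its slice to $\partial B'$ shows that $g_i=\psi(w_i)>0$ there. Now use property 2.

### A.5 Removing the bad points

By (T1), the set $V=\{0\}\cup\bigcup_kg_k(Z)$ is compact and null. Choose a smooth function $\omega$ such that:

- $\omega(0)=0$ and $0\le\omega'\le1$;
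- $\omega'=0$ on an open neighborhood $J$ of $V$;
- $\omega(s)\ge s-\eta$ for $s\ge0$.

Let $W=\{x\in B':g_k(x)\in J\text{ for all }k\}$. This set is relatively open and contains $Z$. By property 1, each of its points is joined to $\partial B'$ within $W$. Fix $s_0>0$ with $[0,s_0]\subset J$.

Let $\xi$ be a cutoff supported in $W$ and equal to $1$ on a relatively open neighborhood $W_1$ of $Z$. Put $u=g+\xi\ell$, where $\ell$ is as in Lemma 4 and small, with $|\ell_k|<s_0/2$ on $B'$.

On the compact set $B'\setminus W_1$, both the positive coordinate of $g$ and its gradient are bounded away from zero. So all points there remain good when $\ell$ is small. Hence $u$ has finitely many bad points, all in $W$.

Every component of $W\cap\operatorname{int}B'$ contains points outside $B$. By (T3), there is a diffeomorphism $h$, compactly supported in these components and preserving each, such that $h(B)$ contains no bad point. Every point of $B$ is then good for $\tilde u=u\circ h$.

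### A.6 Completing the proof

For small $\alpha>0$, put
$$G_k=\alpha\,\tilde u_k+(1-\alpha)\,\omega(g_k).$$
We claim that every point of $B$ is good for $G$, with $\kappa_G\le1$.

Near a point of $B\setminus W$ we have $\tilde u=g$. There (∗) applies to $G$, and it gives $\kappa_G\le1$.

On a component of $W$, the vector $(\omega(g_k))_k$ is constant. It is either $0$ or $be_i$ with $b>0$. In the second case $g_i>s_0$ on the component, so $\tilde u_i$ is the strictly largest coordinate of $\tilde u$ there. In both cases $G$ and $\tilde u$ have the same sets $M_k(x)$, and $DG=\alpha D\tilde u$. Hence $\kappa_G=\alpha\kappa_{\tilde u}$ on $B\cap W$. By Lemma 3, this is at most $1$ for small $\alpha$, which proves the claim.

By property 3, for small $\alpha$ we also have $G_k-G_l\ge\gamma-3\eta$ on $E_k\cap B$, for all $l\ne k$. Lemmas 2 and 3 now show that $z=\lambda\,G\circ S_a$ satisfies
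$$\mathcal K(z)\le(1+o(1))\lambda,\qquad R(z)\le Ne^{-\lambda(\gamma-3\eta)}.$$
Take $\lambda=(1-\eta)K$ and let $K\to\infty$. Then let $\eta\to0$ and $\gamma\to\rho/2$. $\square$

## Appendix B: Proof of Theorem 2

### B.1 Lower bounds

Let $U$ be a bounded component of $\mathbb R^d\setminus A_l$ that meets $A_k$. Then $\mu_k(U)>0$. Put $D(x)=\operatorname{dist}(x,U)$. Since $A_l$ has smooth boundary, $\{0<D\le3b\}\subset A_l$ for some $b>0$.

Let $\mathcal K(z)\le K$ with $K$ large. For the risk bound we may assume $R(z)\le K^{-1/2}$, and then some $x_*\in U$ has $f_k(x_*)\le CK^{-1/2}$. For the error bound we may assume $\operatorname{Err}(z)\le K^{-1/2}$, and then some $x_*\in U$ has $f_k(x_*)\le0.11$. In both cases $p_l\ge0.9$ at some point of $A_l$. So $f_k$ is non-constant and has no critical point.

Follow the unit-speed descent curve of $f_k$ from $x_*$. It reaches $\{D=3b\}$, because $f_k>0$ and $|\nabla f_k|$ is bounded below on compact sets. Put $r=(\log K)/(4K)$. For integers $0\le j\le b/(3r)$, let $x_j$ be the first point of the curve with $D=b+3rj$. The balls $B(x_j,r)$ are disjoint and lie in $A_l$.

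If $|\nabla f_k(x_j)|>\sqrt K$, then by Lemma 1(a) the next arc of length $1/K$ lowers $f_k$ by at least $1/(2\sqrt K)$. These arcs are disjoint, so this happens for at most $\sqrt K$ indices. At least $c/r$ indices remain. On each of their balls, Lemma 1(a) gives
$$p_l\le1-p_k\le f_k\le f_k(x_*)+\sqrt K\,e^{Kr}/K=f_k(x_*)+K^{-1/4}.$$
These balls have total $\mu_l$-measure at least $cr^{d-1}$. In the error case, $p_l<0.9$ on them. In the risk case, $f_l\ge\frac15\log K$ on them. Both lower bounds follow.

This argument uses the curvature bound only on a ball containing the data.

### B.2 Squeezing a tube

Write $x=(w,t)\in\mathbb R^{d-1}\times\mathbb R$. Compressing the $w$ variables by a factor $\Lambda$ can multiply curvature by $\Lambda^2$. The next lemma reduces this to $\Lambda\log\Lambda$.

**Lemma 5.** *Let $I'$ be a compact interval with $0$ in its interior. Let $F$ be smooth and free of critical points on $\mathbb R^{d-1}\times I'$, with $F(w,t)=t$ for $|w|\ge r$. There are $\tau,C>0$ such that for every $\Lambda\ge3$ there are smooth functions $\tilde F$ and $s:I'\to[1,\Lambda]$ with the following properties.*

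1. *$|\tilde F-F|\le1$ everywhere, and $\tilde F=F$ for $|w|\ge r$.*
2. *For $t$ near the ends of $I'$, $\tilde F=F$ and $s=1$. For $|t|\le\tau$, $s=\Lambda$.*
3. *The function $F_\Lambda(w,t)=\tilde F(s(t)w,t)$ satisfies $0<|\nabla F_\Lambda|\le C\Lambda$ and $\mathcal C_{F_\Lambda}\le C\Lambda\log\Lambda$.*

*Proof.* All constants below are independent of $\Lambda$.

**Step 1: separating critical values.** Put $\phi=F(\cdot,0)$ and $\sigma=\partial_tF(\cdot,0)$. On the critical set of $\phi$ we have $\sigma\ne0$. This set therefore splits into closed parts $Z_\pm$ according to the sign of $\sigma$. The part $Z_-$ is compact, and $Z_+\supset\{|w|\ge r\}$. The sets $V_\pm=\phi(Z_\pm)$ are compact and null.

We may assume $V_+\cap V_-=\emptyset$. To arrange this, add $\xi(w)\xi_0(t)(\langle v,w\rangle+v_0)$ to $F$. Here $\xi$ is a cutoff supported in $\{\sigma<0\}$ and equal to $1$ near $Z_-$. The cutoff $\xi_0$ is supported inside $I'$ and equals $1$ near $0$.

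For small $(v,v_0)$, this creates no critical point of $F$ and leaves $\sigma$, $Z_+$ and $V_+$ unchanged. The new $Z_-$ lies in the interior of $\{\xi=1\}$, and it is finite for almost every $v$ by (T1). Almost every small $v_0$ then shifts $V_-$ off the null set $V_+$.

Choose a smooth $\theta:\mathbb R\to[-1,1]$ with compact support that equals $\pm1$ on an open neighborhood $J_\pm$ of $V_\pm$. Put $J=J_+\cup J_-$. Since $0\in V_+$, we have $\theta(0)=1$.

**Step 2: freezing a slice.** By compactness, there is $\alpha\in(0,1)$ such that every $w$ satisfies one of two alternatives:

- $|\nabla\phi(w)|\ge2\alpha$;
- $\theta(\phi(w))=\pm1$ and $\pm\sigma(w)\ge2\alpha$, with the same sign.

For small $\tau_1>0$, choose a smooth function $b$ with $b=0$ near $0$, $b(t)=t$ for $|t|\ge\tau_1$, and $0\le b'\le1+\alpha$. Put
$$F_1(w,t)=F(w,b(t))+(t-b(t))\,\theta(\phi(w)).$$
Let $|t|\le\tau_1$. Under the first alternative, $|\nabla_wF_1|\ge\alpha$. Under the second,
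$$\pm\partial_tF_1\ge\alpha b'+1-b'\ge\alpha^2 .$$
So $F_1$ has no critical points. It differs from $F$ by $O(\tau_1)$ and equals $t$ for $|w|\ge r$.

Choose $\tau$ so that $b=0$ on $[-3\tau,3\tau]$ and $3\tau\|\theta'\|_\infty\le1/2$. On this interval, $F_1=\phi+t\theta(\phi)$.

**Step 3: flattening.** Let $a(t)$ be a cutoff supported in $(-3\tau,3\tau)$ and equal to $1$ on $[-2\tau,2\tau]$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $V_+\cup V_-$. We require $1-\chi$ to be supported in a compact subset of $J$ of measure at most $1/(2+2\|a'\|_\infty)$. Then $|\nabla\phi|\ge c$ wherever $\phi\in\operatorname{supp}\chi$. Put
$$n=\lceil\log_2\Lambda\rceil,\qquad\psi(u)=\int_0^u\chi^n,\qquad\tilde F=F_1+a(t)\big(\psi(\phi)-\phi\big).$$

Let $|t|\le3\tau$. If $\phi(w)\in J$, then $|\partial_t\tilde F|\ge1/2$. Otherwise $\nabla_w\tilde F=(1+t\theta'(\phi))\nabla\phi$, which has length at least $c$. Hence, everywhere,
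$$c\le|\nabla\tilde F|\le C,\qquad\|\nabla^2\tilde F\|\le Cn.\tag{2}$$
Property 1 holds if the changes in Steps 1 and 2 are small enough.

**Step 4: squeezing.** Put $s(t)=\Lambda^{a_1(t)}$, where the cutoff $a_1$ is supported in $(-2\tau,2\tau)$ and equals $1$ on $[-\tau,\tau]$. Property 2 holds, and (2) gives property 3 for $|t|\ge2\tau$.

For $|t|<2\tau$ we have $F_\Lambda=\psi(u)+t\theta(u)$, where $u=\phi(s(t)w)$. Put $L=\log\Lambda$ and $q=1+L/s$. We have $|s'|\le CLs$ and $|s''|\le CL^2s$, and $u$ vanishes unless $|w|\le r/s$. Therefore
$$|\partial_tu|\le Cq|\nabla_wu|,\qquad|\nabla u|\le Csq,\qquad\|\nabla^2u\|\le Cs^2q^2.$$

Let $Y=\chi(u)^n+t\theta'(u)$. There are two cases:

- if $u\in J$, then $Y=\chi(u)^n$, $|\theta(u)|=1$ and $\theta'(u)=\theta''(u)=0$;
- if $u\notin J$, then $\chi(u)=1$ and $Y\ge1/2$.

Since $\chi^{n-1}\le2(\chi^n+2^{-n})$, both cases give
$$|\psi''(u)|+|\theta'(u)|+|\theta''(u)|\le Cn(Y+1/\Lambda).$$
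Consequently,
$$\|\nabla^2F_\Lambda\|\le Cn\,s^2q^2(Y+1/\Lambda)\le Cn\,sq^2(sY+1).$$

The gradient is $\nabla F_\Lambda=(Y\nabla_wu,\ Y\partial_tu+\theta(u))$. Wherever $Y\ne0$, we have $u\in\operatorname{supp}\chi$, and so $|\nabla_wu|\ge cs$. In both cases, then,
$$Cq\,|\nabla F_\Lambda|\ge Y|\nabla_wu|+|\theta(u)|\ge c(sY+1).$$
Dividing gives
$$\mathcal C_{F_\Lambda}\le Cn\,sq^3\le Cn(s+L^3)\le C\Lambda\log\Lambda .$$
Finally, $|\nabla F_\Lambda|\le Csq\le C\Lambda$. $\square$

### B.3 A scalar function without critical points

By Lemma 2, we may replace the data by their image under $S_1$ and work on the closed unit ball $B$. The densities remain bounded.

Choose disjoint open sets $O_k\subset\operatorname{int}B$ and open sets $U_k$ with $A_k\subset U_k$ and $\overline{U_k}\subset O_k$. Let $\xi_k$ be a cutoff supported in $O_k$ and equal to $1$ near $\overline{U_k}$. On $\mathbb R^d$, put
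$$G(w,t)=t-6+10\sum_{k\ge2}\xi_k(w,t).$$
Its critical set is a compact subset of the open set $\bigcup_{k\ge2}(O_k\setminus\overline{U_k})$. Add a small generic linear function, multiplied by a cutoff that is supported in this open set and equals $1$ near the critical set. By (T1), $G$ now has finitely many critical points, all in $B$. Let $w_1,w_2,\dots$ be their distinct $w$-coordinates.

Each line $\{w_i\}\times\mathbb R$ meets $A=\bigcup A_k$ in a compact subset of $\bigcup U_k$. For small $r$, the closed discs $D(w_i,2r)$ are disjoint, and there are finitely many disjoint closed cylinders
$$Q=D(w_i,2r)\times I'\subset\bigcup_k U_k$$
with the following property. Each has a compact interval $I\subset\operatorname{int}I'$, and the sets $D(w_i,2r)\times I$ together cover all points of $A$ lying over the discs.

Choose a smooth $T\ge0$ supported in the interiors of the discs $D(w_i,r)$, with $T(w_i)=3$. Put
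$$H_0(w,t)=(w,t-T(w)),\qquad F=G\circ H_0 .$$
Then $F$ has no critical point in $B$. In each $Q$, it equals $t$ plus a constant for $|w-w_i|\ge r$.

Apply Lemma 5 in each $Q$, after translating coordinates and subtracting a constant, which is then restored. Let $\Phi$ be a diffeomorphism of $Q$ that:

- preserves $w$ and is the identity near $\partial Q$;
- maps $D(w_i,r)\times I$ into the slab $|t|\le\tau$ of the lemma.

The flow of a compactly supported vertical vector field provides such a $\Phi$, independent of $\Lambda$. Define $m=F_\Lambda\circ\Phi$ on each $Q$, and $m=F$ elsewhere in $B$. By (1), this smooth function satisfies
$$|m|\le C,\qquad0<|\nabla m|\le C\Lambda,\qquad\mathcal C_m\le C\Lambda\log\Lambda.\tag{3}$$

We also need to track the labels. In the coordinates of $Q$, let $\pi$ be the nearest-point projection onto $D(0,r)$. Define $P(w,t)=(\pi(s(t)w),t)$ for $|w|\le r$. Extend $P$ and $\Phi$ by the identity to the rest of $B$. Then $F_\Lambda=\tilde F\circ P$ on $Q$. So the continuous map $H=H_0\circ P\circ\Phi$ satisfies
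$$|m-G\circ H|\le1 .$$

Call a point of $A$ *ordinary* if $|w-w_i|\ge r/\Lambda$ for all $i$. The remaining points have probability $O(\Lambda^{1-d})$. An ordinary point outside the cylinders is fixed by $H$. An ordinary point in $Q$ is sent by $P\circ\Phi$ to a point of $Q$ that $H_0$ fixes. Thus $H$ maps the ordinary points of $A_k$ into $U_k$.

For $k\ge2$, put $\Omega_k=H^{-1}(O_k)$. These sets are disjoint and open in $B$. The last coordinate of $H$ is at most $1$, so:

- $m\le-4$ outside $\bigcup_{k\ge2}\Omega_k$, and in particular at ordinary points of $A_1$;
- for $k\ge2$, ordinary points of $A_k$ lie in $\Omega_k$ and have $m\ge2$.

### B.4 From the scalar function to logits

Let $\nu$ be smooth and non-decreasing, with $\nu=0$ on $(-\infty,-3]$ and $\nu=1$ on $[-2,\infty)$. With $\lambda=d\log\Lambda$, put
$$z_1=0,\qquad z_k=\lambda\big(m+\nu(m)\mathbf 1_{\Omega_k}\big)\quad(k\ge2).$$
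These logits are smooth, because $m\le-4$ on the relative boundary of each $\Omega_k$.

Locally each loss is a function $\varphi_k(m)$, with $\varphi_k=\varphi_1-z_k$. We check that for large $\lambda$,
$$\varphi_k'\ne0,\qquad|\varphi_k''|\le C\lambda|\varphi_k'|.$$

For $m\notin(-3,-2)$, we have $\varphi_1'=\lambda(1-p_1)$, and $\varphi_k'=-\lambda p_1$ for $k\ge2$. All the second derivatives equal $\lambda^2p_1(1-p_1)$.

For $m\in[-3,-2]$, all $z_k$ with $k\ge2$ are at most $-\lambda$, so $1-p_1\le Ne^{-\lambda}$. Here $\varphi_1'\asymp\lambda(1-p_1)$ and $|\varphi_1''|\le C\lambda^2(1-p_1)$. For $k\ge2$, we have $\varphi_k'\le-\lambda/2$ and $|\varphi_k''|\le C\lambda^2$.

By (3), it follows that
$$\mathcal C_{f_k}\le\mathcal C_m+C\lambda|\nabla m|\le C\Lambda\log\Lambda .$$
At an ordinary point, the correct logit exceeds all others by at least $\lambda$, so the loss is at most $N\Lambda^{-d}$. Elsewhere the loss is $O(\log\Lambda)$. Hence $R\le C\Lambda^{1-d}\log\Lambda$ and $\operatorname{Err}\le C\Lambda^{1-d}$. Taking $\Lambda=cK/\log K$ completes the proof. $\square$

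## Appendix C: Proofs of the Remaining Results

### C.1 Proof of Proposition 1

If class $l$ encloses class $k$, then in every escape system $E_k$ meets $A_l$. So $\rho=0$.

Suppose no class encloses another. Let $\hat A_k$ be the union of $A_k$ with the bounded components of its complement. It is compact, its complement is connected, and $\partial\hat A_k\subset A_k$. By assumption, $A_k\cap\hat A_l=\emptyset$ for $k\ne l$. A boundary point of $\hat A_k\cap\hat A_l$ would lie in $A_k\cap\hat A_l$ or in $A_l\cap\hat A_k$. Hence the $\hat A_k$ are disjoint.

By Mayer–Vietoris, two connected open sets that cover $\mathbb R^d$ have connected intersection. By induction, $\Omega=\mathbb R^d\setminus\bigcup\hat A_k$ is connected.

Take small open metric neighborhoods $U_k$ of the $\hat A_k$ with disjoint closures. They have finitely many components, and each component meets $\Omega$. Let $B$ be a closed ball containing the data. By (T3), there is a diffeomorphism $h$, compactly supported in $\Omega$, that moves one point of each component outside $B$.

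The sets $h(U_k)\cap B$ contain the $A_k$ and are at positive mutual distance. Each point of one of these sets is joined within that set to $\partial B$. Their preimages under the nearest-point projection onto $B$ therefore form an escape system. The projection is $1$-Lipschitz, so $\rho>0$. $\square$

### C.2 Proof of Proposition 3

The upper bounds of Theorem 2 remain valid for $\varepsilon>0$.

For the lower bounds, let $B$ be a ball of diameter $\Delta$ containing the data. In §B.1 we found points of $B$ with $f_k\le0.11$ and with $f_k\ge\log10$. So $|\nabla f_k|\ge1/\Delta$ somewhere in $B$. If $K\le\log(1/\varepsilon)/(2\Delta)$ and $\varepsilon$ is small, Lemma 1(a) gives
$$|\nabla f_k|+\varepsilon\ge\sqrt\varepsilon/\Delta\ge2\varepsilon\quad\text{on }B.$$
Hence $\|\nabla^2f_k\|\le2K|\nabla f_k|$ on $B$, and §B.1 applies with $2K$ in place of $K$.

For the second claim, take cutoffs $\xi_k$ with disjoint compact supports, equal to $1$ on $A_k$. By (T1), some non-degenerate compact interval in $(0,1)$ consists of regular values of all of them. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in that interval, and equal to $1$ on a subinterval. With $n=\lceil\log_2(1/\varepsilon)\rceil$, put
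$$z_k=\log(10N)\,\frac{\int_0^{\xi_k}\chi^n}{\int_0^1\chi^n}.$$
Then $p_k>0.9$ on $A_k$, and $|\nabla z_k|\le C$. The inequality $\chi^{n-1}\le2(\chi^n+2^{-n})$ gives $\|\nabla^2z_k\|\le Cn(|\nabla z_k|+\varepsilon)$.

Near any point, at most one logit $z_i$ varies. There $f_k=\varphi(z_i)$ with $|\varphi''|\le|\varphi'|\le1$. Therefore $\|\nabla^2f_k\|\le Cn(|\nabla f_k|+\varepsilon)$. $\square$

### C.3 Proof of Theorem 3

**The first lower bound** is the usual random projection argument. Project a fixed unit vector orthogonally to a uniformly random direction. The length of the projection has density proportional to $s^{d-2}/\sqrt{1-s^2}$ on $[0,1]$. It is therefore at most $s$ with probability at most $s^{d-1}$.

Take $s=n^{-2/(d-1)}$. By a union bound over pairs, some direction keeps every projected distance at least $s$ times the original. The lines through the data in that direction form an escape system with mutual distances at least $s\delta$.

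**For the second lower bound,** write the points as $x_i=(w_i,t_i)$ and put
$$r=\frac\delta{12}(2n)^{-1/(d-1)}\ge\frac\delta{17}\,n^{-1/(d-1)}.$$
Successively choose points $c_i\in D(w_i,\delta/4)$ at distance at least $3r$ from every $w_j$ and from every earlier $c_j$. This is possible because fewer than $2n$ discs of radius $3r$ have less total volume than a disc of radius $\delta/4$.

In the hyperplane $t=t_i$, join $w_i$ to $c_i$ by a segment. Wherever it enters a disc $D(c_j,r)$ with $j\ne i$, detour along the boundary sphere of that disc. These discs are disjoint, and their boundary spheres are connected since $d\ge3$. Attach the vertical line $\{c_i\}\times\mathbb R$ to the resulting path.

Each path stays within $\delta/4+2r\le5\delta/12$ of its data point. Paths with different labels are therefore at least $\delta/6\ge r$ apart. Each path is at least $r$ from every other line, and the lines are at least $3r$ apart. Grouping paths and lines by label gives $\rho\ge r$.

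**For the upper bound,** put $s=11n^{-1/(d-1)}$. Since $\rho\le\delta$, we may assume $s\le1$. Take a maximal $s\delta$-separated subset of the sphere of radius $\delta$. Comparing volumes in a spherical shell shows that it has at most
$$2d(1+2/s)^{d-1}\le2d(3/s)^{d-1}\le n/2$$
points. Add points of the sphere until there are $n-1$, and give them one label. Give the center the other label.

Any unbounded connected set containing the center crosses the sphere, and so passes within $s\delta$ of the other class. Hence $\rho\le s\delta$. $\square$
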